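# ON THE DISPERSION OF THE MULTIVARIATE MEDIAN OF NEARLY UNIVARIATE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dispersion of the sample median is hard to estimate on the line, while that of the $L_1$ median is easy to estimate in dimensions $d\ge2$. We ask how far from a line the data must be for the easy methods to work. The observations are copies of $(Y,\epsilon Z)\in R\times R^{d-1}$, where $(Y,Z)$ has a fixed regular density (any nonsingular normal density will do), $\epsilon=\epsilon_n\to0$ and $n\epsilon\to\infty$. Throughout this range the $L_1$ median is asymptotically normal with its usual dispersion matrix, and the split sample and plug-in estimates recover every eigenvalue of that matrix with vanishing relative error. Nevertheless, their confidence ellipsoids, and that of the jackknife, are asymptotically correct at all levels if and only if $n\epsilon^2\to\infty$ when $d\ge3$, and $n\epsilon^2/\log n\to\infty$ when $d=2$. If the same quantity tends to zero, so does the coverage probability. If $n\epsilon^2\to0$, the bootstrap also fails: its limit law has twice the correct variance across the line. We exhibit a rank one correction of the split sample estimate that is valid in the whole range and keeps the known rates of convergence for a fixed distribution.

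*Key words and phrases:* Asymptotic dispersion matrix, bootstrap, confidence ellipsoid, generalized variance, jackknife, $L_1$ median, near collinearity.

## 1. Introduction

The asymptotic variance of the univariate median involves the value of the density at one point, and the delete one jackknife does not estimate it consistently (see Efron (1982)). Bose and Chaudhuri (1993) found a very different situation for the $L_1$ median, which minimizes the sum of the Euclidean distances to $n$ observations in $R^d$, $d\ge2$. Its asymptotic dispersion matrix has the form $A^{-1}BA^{-1}$, and they estimated $A$ and $B$ by averages over one part of the sample. For a locally bounded density, they proved that the errors are $O_p(n^{-1/2})$ if $d\ge3$, and $o_p(n^{-\gamma})$ for every $\gamma<1/2$ if $d=2$. They concluded that the univariate difficulties vanish immediately on passing to several dimensions, and proposed their estimate for the generalized variance and for confidence ellipsoids.

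The passage from one dimension to several can, however, be made continuously. If one variable has a much larger spread than the others, perhaps only because of its units, the data lie close to a line. It is then natural to ask how thick a cloud of $n$ points must be before it behaves like a multivariate sample.

We have not found this question in the literature. Möttönen *et al.* (2010, 2023) treat the plug-in estimate of the dispersion matrix for a fixed distribution. The second of these papers also gives a data example in which unequal scales distort the ellipsoid of the related Hodges-Lehmann estimate. Brown (1983) and Magyar and Tyler (2011) study the efficiency of the $L_1$ median at elongated elliptical distributions, with $n$ sent to infinity first. Minsker and Strawn (2023) give finite sample bounds for its Euclidean error, a quantity that hardly registers the short directions of a thin cloud. Chakraborty *et al.* (1998) standardize the data beforehand, which leads to a different estimate of location.

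The answer given below has two parts. For a cloud of relative thickness $\epsilon$, the median follows the multivariate theory as soon as $\epsilon\gg n^{-1}$. The standard estimates of its dispersion require $\epsilon\gg n^{-1/2}$, and slightly more in the plane. In between, the split sample and plug-in ellipsoids have the right volume and the right axis lengths, and yet they almost never contain the population median. Section 2 states these results and gives a remedy, and Section 3 contains the proofs.

## 2. Description of the estimates, main results and discussion

Fix $d\ge2$. Vectors and matrices are partitioned into blocks of sizes $1$ and $d-1$, indicated by subscripts 1 and 2. We write $I$ for an identity matrix and $e_1$ for the first coordinate vector. Let $X_i=(Y_i,\epsilon Z_i)$, $1\le i\le n$, where the $(Y_i,Z_i)$ are i.i.d. with a density $p$ that does not depend on $n$.

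*Condition 2.1.* The density $p$ is continuous and $E|Z|<\infty$. For some $C_0$ and $g(z)=C_0(1+|z|)^{-d-2}$,
$$p(y,z)\le g(z),\qquad |p(y,z)-p(y',z)|\le|y-y'|\,g(z)\qquad\text{for all }y,y',z.$$
Further, $Y$ has median $0$, $\int zp(0,z)\,dz=0$, and $p(0,0)>0$.

*Condition 2.2.* $\epsilon=\epsilon_n\to0$ and $N=n\epsilon\to\infty$.

The two equalities in Condition 2.1 only fix the origin, and no symmetry is assumed. All the procedures below are equivariant under translations and rotations, and none uses $\epsilon$ or the direction of the line.

For $x\ne0$ put $U(x)=x/|x|$ and $Q(x)=|x|^{-1}\{I-U(x)U(x)^T\}$, and let both vanish at $0$. Let $\theta$ and $\hat\theta$ be the population and sample $L_1$ medians, and set
$$A=EQ(X-\theta),\qquad B=EU(X-\theta)U(X-\theta)^T,\qquad V=A^{-1}BA^{-1}.$$
These now depend on $n$. We consider three estimates of $V$.

The *split sample estimate* of Bose and Chaudhuri (1993) starts from a set $S_n$ of $k_n$ indices, where we take $k_n/n\to\lambda\in(0,1)$, and from the $L_1$ median $\theta^*$ of the corresponding observations. It is $\hat A^{-1}\hat B\hat A^{-1}$, where $\hat A$ and $\hat B$ are the averages of $Q(X_i-\theta^*)$ and $U(X_i-\theta^*)U(X_i-\theta^*)^T$ over $i\notin S_n$. The *plug-in estimate* has the same form, with $\hat\theta$ in place of $\theta^*$ and with averages over all $i$. The *jackknife estimate* is $(n-1)\sum_i(\hat\theta_{(i)}-\bar\theta)(\hat\theta_{(i)}-\bar\theta)^T$, where $\hat\theta_{(i)}$ is computed without $X_i$ and $\bar\theta$ is the mean of the $\hat\theta_{(i)}$.

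Call an estimate $\hat V$ of $V$ *relatively consistent* if $V^{-1/2}\hat VV^{-1/2}\to I$ in probability, and likewise for estimates of $A$ and $B$. The confidence ellipsoid based on $\hat V$ covers $\theta$ when
$$W(\hat V)=n(\hat\theta-\theta)^T\hat V^{-1}(\hat\theta-\theta)$$
does not exceed the chosen quantile of $\chi^2_d$. We put $W=\infty$ if $\hat V$ is singular or undefined.

Let $f$ and $F$ be the density and the distribution function of $Y$. Put $f_0=f(0)$, $\ell=\log(1/\epsilon)$ and
$$\Omega=\pi\int\frac{zz^T}{|z|}\,p(0,z)\,dz,\qquad D=2f_0\,\mathrm{diag}(1,\ell I),\qquad \Psi=\mathrm{diag}(1,\epsilon^{1/2}\Omega^{1/2}),\qquad \Delta=D^{-1}\Psi .$$

THEOREM 2.1. *Assume Conditions 2.1 and 2.2. Then $\Delta^{-1}V\Delta^{-1}\to I$, and $n^{1/2}\Delta^{-1}(\hat\theta-\theta)$ converges in law to $N(0,I)$. In particular, $W(V)$ converges in law to $\chi^2_d$. For the split sample and plug-in estimates, $\hat A$ and $\hat B$ are relatively consistent, and for each $j$ the ratio of the $j$-th largest eigenvalues of $\hat V$ and $V$ tends to one in probability.*

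Thus the generalized variance is estimated correctly in the whole range. To describe the ellipsoids, put
$$L=1,\quad \Gamma=\frac\pi8\int\frac{zz^T}{|z|^3}\,p(0,z)\,dz\quad(d\ge3);\qquad L=\log N,\quad\Gamma=\frac\pi8\,p(0,0)\quad(d=2),$$
and let
$$\tau_n^2=\frac{L}{n\epsilon^2},\qquad \Lambda=(2f_0)^{-2}\,\Omega^{-1/2}\Gamma\,\Omega^{-1/2}.$$
When $d=2$, we have $\log N\asymp\log n$ whenever $n\epsilon^2\ge1$, and $\tau_n^2\ge\log N$ otherwise. So $\tau_n$ tends to $0$ or to $\infty$ exactly when $(\log n)/(n\epsilon^2)$ does.

THEOREM 2.2. *Assume Conditions 2.1 and 2.2, and let $\hat V$ be the split sample, plug-in or jackknife estimate.*

(i) *The following are equivalent: $\hat V$ is relatively consistent; $W(\hat V)$ converges in law to $\chi_d^2$; $\tau_n\to0$.*

(ii) *If $\tau_n\to\infty$, then $W(\hat V)\to\infty$ in probability. The coverage probability at any fixed nominal level therefore tends to zero.*

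(iii) *If $\tau_n\to\tau<\infty$, then for the plug-in and jackknife estimates $W(\hat V)$ converges in law to*
$$\xi^2+|\eta+\tau\xi\zeta|^2,$$
*where $\xi\sim N(0,1)$, $\eta\sim N_{d-1}(0,I)$ and $\zeta\sim N_{d-1}(0,\Lambda)$ are independent.*

The limit in (iii) has the law of $\xi^2+\eta^T(I+\tau^2\xi^2\Lambda)\eta$. Hence the limiting coverage decreases strictly from the nominal level to zero as $\tau$ grows. For instance, if $(Y,Z)$ is standard bivariate normal and $n\epsilon^2/\log n\to c\in(0,\infty)$, the limit has the law of $\xi^2+\eta^2+\pi\xi^2\eta^2/(64c)$.

It is worth seeing informally why the two theorems are compatible. The entry $\hat A_{11}$ acts as a kernel estimate of $2f_0$ with bandwidth of order $\epsilon$, and it is consistent because its window contains about $N$ observations. The same observations give $\hat A_{21}$ an error of order $(L/N)^{1/2}$. This turns the long axis of the estimated ellipsoid through an angle of order $(L/N)^{1/2}/\ell$. The true ellipsoid is a needle whose width is of order $\epsilon^{1/2}/\ell$ times its length, and $\tau_n$ is the ratio of these two small numbers.

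The bootstrap fails in a different manner. Let $\hat\theta^B$ be an $L_1$ median of $n$ draws with replacement from the data.

THEOREM 2.3. *Assume Conditions 2.1 and 2.2. If $n\epsilon^2\to\infty$, the law of $n^{1/2}\Delta^{-1}(\hat\theta^B-\hat\theta)$ given the data converges weakly, in probability, to $N(0,I)$. If $n\epsilon^2\to0$, the law of $n^{1/2}\Delta^{-1}\{\hat\theta^B-(\hat\theta_1,\theta_2)\}$ given the data converges in the same sense to $N(0,\mathrm{diag}(1,2I))$.*

So when $n\epsilon^2\to0$, the bootstrap distribution across the line is too wide, and it is centred at the population value instead of the sample value.

Our remedy replaces the derivative along the cloud by a difference quotient. Let $v$ be the difference of two observations with prescribed distinct indices in $S_n$. Let $h=n^{-1/2}\log n$, and let $\hat R(t)$ be the average of $U(X_i-t)$ over $i\notin S_n$. With the split sample matrices $\hat A$ and $\hat B$, define
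$$\hat s=\frac{\hat R(\theta^*-hv)-\hat R(\theta^*+hv)}{2h},\qquad \tilde A=\hat A+\frac{(\hat s-\hat Av)v^T}{|v|^2},\qquad \tilde V=\tilde A^{-1}\hat B(\tilde A^{-1})^T .$$
Difference quotients are a familiar way of estimating such matrices (see Newey and McFadden (1994)), and the formula for $\tilde A$ is the secant update of Broyden (1965).

THEOREM 2.4. (i) *Under Conditions 2.1 and 2.2, $\tilde V$ is relatively consistent and $W(\tilde V)$ converges in law to $\chi^2_d$.*

(ii) *Suppose instead that the $X_i$ have a fixed density that is bounded on bounded sets. Then $\tilde V-V$ is $O_p(n^{-1/2})$ if $d\ge3$, and $o_p(n^{-\gamma})$ for every $\gamma<1/2$ if $d=2$.*

## 3. Proofs of the theorems

The median fluctuates by $n^{-1/2}$, which may be much larger than $\epsilon$. We therefore expand around a point determined by the univariate median of the $Y_i$, rather than around $\theta$. Three propositions prepare for this.

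Let $P$ be the law of $X$, and write $P\phi=\int\phi\,dP$. Put $R(t)=EU(X-t)$ and $G(t)=EQ(X-t)$, so that increments of $R$ are line integrals of $-G$. Set
$$\delta=(\epsilon/n)^{1/2},\qquad\sigma=(L/N)^{1/2}=\epsilon^{1/2}\tau_n,\qquad q=\min(d,3).$$
Then $\sigma\to0$ and $n^{-1}\ll\delta\ll\epsilon$. A sequence of points $t=(a,\epsilon b)$ is called *central* if $(a,b)\to0$. Constants $C$ do not depend on $n$.

PROPOSITION 3.1. *For all $t\in R^d$ and $s>0$,*
$$\Pr(|X-t|\le s)\le C\min\{s,\ \epsilon(s/\epsilon)^q\}.\tag{3.1}$$
*Uniformly in $t=(a,\epsilon b)$ with $|a|,|b|\le1$, we have $E|X-t|^{-1}=O(\ell)$ and*
$$G_{11}(t)=2f(a)+O(\epsilon),\qquad G_{21}(t)=O(\epsilon\ell),\qquad G_{22}(t)=2f(a)\ell I+O(1),\tag{3.2}$$
$$E|U_1(X-t)-\mathrm{sgn}(Y-a)|=O(\epsilon),\quad E|U_2(X-t)|=O(\epsilon\ell),\quad E|U_2(X-t)|^2=O(\epsilon).\tag{3.3}$$
*Moreover $\theta_1=O(\epsilon)$ and $\theta_2=O(\epsilon/\ell)$, so that $\theta$ is central.*

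PROOF. The density of $Y$ is bounded and that of $X$ is at most $C\epsilon^{1-d}$. This gives (3.1).

Write $X-t=(y,\epsilon z)$, $c=\epsilon|z|$ and $\rho=(y^2+c^2)^{1/2}$. Then $U=(y,\epsilon z)/\rho$ and
$$Q_{11}=c^2\rho^{-3},\qquad Q_{21}=-\epsilon zy\rho^{-3},\qquad Q_{22}=\rho^{-1}I-\epsilon^2zz^T\rho^{-3}.$$
The integrals over $y\in R$ of $c^2\rho^{-3}$, $c|y|\rho^{-3}$, $c^2\rho^{-2}$ and $1-|y|/\rho$ are $2$, $2$, $\pi c$ and $2c$. Also
$$\int_{-1}^1\rho^{-1}dy=2\ell+O(1+|\log|z||).$$
The density $p(a+y,b+z)$ of $(y,z)$ is at most $Cg(z)$, and it differs from $p(a,b+z)$ by at most $C\min(|y|,1)g(z)$. Replace it by $p(a,b+z)$, and note that $Q_{21}$ is odd in $y$. For the terms $\rho^{-1}$ and $\epsilon z/\rho$ make the replacement only on $|y|\le1$; the remaining parts contribute at most $1$ and $\epsilon E|Z-b|$. This gives the bound on $E|X-t|^{-1}$, (3.2), (3.3) and
$$R_1(t)=1-2F(a)+O(\epsilon),\qquad R_2(t)=-2\epsilon\ell f(a)b+O(\epsilon+\epsilon\ell|a|).$$
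For a large constant $K$, the field $R$ therefore points strictly inwards on the boundary of the cylinder $\{|a|\le K\epsilon,\ |b|\le K/\ell\}$. Since $-R$ is the gradient of the convex function minimized by $\theta$, the cylinder contains $\theta$. □

We next remove the singularity of $Q$. Let $r=\epsilon u$, where $u=N^{-2/5}$ if $d\ge3$ and $u=N^{-1/2}$ if $d=2$. Thus $\delta\le r$ and $Nu^q\le1$. Fix a smooth function $\psi$ with $\psi(x)=|x|$ for $|x|\ge1$, and let $U^r$ and $Q^r$ be the gradient and the Hessian of $r\psi(x/r)$. They agree with $U$ and $Q$ for $|x|\ge r$, and $|U^r|\le C$. With $|x|_r=\max(|x|,r)$, we have $|\nabla^jQ^r(x)|\le C|x|_r^{-1-j}$ for $j=0,1,2$.

Put $m_j=\sup_tE|X-t|_r^{-j}$. By (3.1),
$$m_j\le C\epsilon^{1-j}\Big(1+\int_u^1s^{q-j-1}ds\Big)\quad(j\ge2),\qquad E|(Q-Q^r)(X-t)|\le Cu^{q-1}.$$
Substituting the value of $u$ gives, in both cases,
$$m_2=O(n\sigma^2),\qquad m_3=o(n^2\sigma^3),\qquad r^2m_2=o(\epsilon),\tag{3.4}$$
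$$\delta(m_4/n)^{1/2}+\delta^2m_3+u^{q-1}+(nr)^{-1}=o(\sigma).\tag{3.5}$$
(The left side of (3.5) is $O(N^{-3/5})$ if $d\ge3$ and $O(N^{-1/2})$ if $d=2$.)

PROPOSITION 3.2. *For central $t$, with the functions evaluated at $X-t$,*
$$\epsilon^{-1}EU_2U_2^T\to\Omega,\qquad \epsilon L^{-1}EQ^r_{21}(Q^r_{21})^T\to\Gamma,\qquad EU_2(Q^r_{21})^T\to0 .$$
*Further, $\epsilon^{-1}EU_2(X-t)U_2(X-t-\epsilon s_ne_1)^T$ tends to $\Omega$ if $s_n\to0$, and to $0$ if $|s_n|\to\infty$.*

PROOF. Put $X-t=\epsilon x$ with $x=(s,z)$. The three quantities are the integrals of $U_2U_2^T$, $L^{-1}Q^u_{21}(Q^u_{21})^T$ and $U_2(Q^u_{21})^T$ against $p(a+\epsilon s,b+z)\,dx$. This weight is at most $Cg(z)$ and tends to $p(0,z)$. The integrands are bounded by multiples of $|z|^2|x|^{-2}$, $|x|^{-2}$ and $|z||x|^{-2}$, and $\int|x|^{-2}ds=\pi/|z|$. So dominated convergence applies, except to the second integral when $d=2$. The limits follow from $\int s^2|x|^{-6}ds=\pi/(8|z|^3)$ and the oddness of $Q_{21}$ in $s$.

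In the remaining case fix a small $\kappa>0$. Before division by $L$, the regions $|x|\le u$ and $|x|\ge\kappa$ contribute $O(1)$. The integral of $Q_{21}^2$ over the annulus between them is $(\pi/4)\log(\kappa/u)\sim(\pi/8)L$. On this annulus the weight is arbitrarily close to $p(0,0)$ when $\kappa$ is small and $n$ is large.

For the last assertion, note that $U_2\in L^2(g(z)\,dx)$. Its translates in $s$ converge to it in norm as the shift tends to zero, and converge weakly to zero as the shift tends to infinity. □

PROPOSITION 3.3. *Let $t$ be central. Consider independent random vectors $X_i$ with laws $P_i$, and constant weights $c_i\ge0$, such that*
$$n^{-1}\sum c_iP_i=wP,\qquad \omega:=\ell\sup|w-1|\to0,\qquad n^{-1}\sum c_i^2P_i\le CP .$$
*Put $\bar U=n^{-1}\sum c_iU(X_i-t)$, $H(t')=n^{-1}\sum c_iQ^r(X_i-t')$ and $\nu=H(t)-EH(t)$.*

(a) *We have $\nu=O_p(\sigma)$ and, for each $K$, uniformly in $|t'-t|\le K\delta$,*
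$$H(t')=G(t')+\nu+o_p(\sigma)+O(\omega).$$

(b) *Suppose that $\bar U=O_p(\delta)$, and add to the sample arbitrary points of total weight $O_p(1)$. Then any weighted $L_1$ median $\hat t$ satisfies $D(\hat t-t)=\bar U+o_p(\delta)$.*

PROOF. The bound on $\nu$ follows from (3.4). For $|k|\le K\delta\le Kr$, Taylor's formula gives
$$Q^r(x-k)=Q^r(x)-\nabla Q^r(x)k+O(\delta^2|x|_r^{-3}).$$
Apply Chebyshev's inequality to the centred average of $\nabla Q^r(X_i-t)$, and Markov's inequality to the remainder. Uniformly on the ball,
$$H(t')-EH(t')-\nu=O_p\{\delta(m_4/n)^{1/2}+\delta^2m_3\}.$$
Also $EH(t')=G(t')+O(u^{q-1}+\omega)$. Now (3.5) gives (a).

By (a) and (3.2), $H(t')D^{-1}\to I$ uniformly in probability, and $H(t')\ge f_0I$ on the whole ball with probability tending to one. By (3.1), the total weight within distance $r+K\delta$ of $t$ is $O_p(1)$. Hence, uniformly on the ball, every subgradient at $t'$ of the weighted sum of distances, divided by $n$, has the form
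$$-n^{-1}\sum c_iU^r(X_i-t')+O_p(n^{-1})=-\bar U+\bar H\,(t'-t)+O_p(n^{-1}).$$
Here $\bar H$ is the average of $H$ over the segment from $t$ to $t'$. For large $K$, with probability close to one, these subgradients point strictly outwards on the boundary of the ball. By convexity $\hat t$ then lies inside it. Since zero is a subgradient at $\hat t$ and $\bar HD^{-1}\to I$, (b) follows. □

We shall apply these propositions conditionally on a $\sigma$-field, with hypotheses that hold only in probability. This is justified by restricting to events in that $\sigma$-field, of probability arbitrarily near one, on which the hypotheses hold with deterministic bounds.

### 3.1 *The median*

Let $\tilde y$ be the $\lceil n/2\rceil$-th smallest $Y_i$, and put $\xi_n=2f_0n^{1/2}\tilde y$. The weak Bahadur representation (Ghosh (1971)) states that
$$\xi_n=n^{-1/2}\sum\mathrm{sgn}\,Y_i+o_p(1).\tag{3.6}$$
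Let $\mathcal F$ be generated by $\tilde y$ and all the signs $\mathrm{sgn}(Y_i-\tilde y)$. By the usual Markov property of order statistics, the observations are independent given $\mathcal F$. Each one other than the middle observation has the law $P_i$ obtained by conditioning $P$ on the appropriate side of $\tilde y$.

Apply Proposition 3.3 to these $n-1$ observations, with $c_i=1$ and
$$t=\theta+\tilde ye_1 .$$
Since $F(\tilde y)=\frac12+O_p(n^{-1/2})$, we have $\sup|w-1|=O_p(n^{-1/2})$, and so $\omega=o_p(\sigma)$. Also $P_i\le3P$ for all $i$ with probability tending to one.

Let $\phi(x)=U(x-t)-\mathrm{sgn}(x_1-\tilde y)e_1$. The signs sum to $0$ or $1$, so $\bar U=n^{-1}\sum\phi(X_i)+O(n^{-1})$. Proposition 3.1 gives $P|\phi_1|=O(\epsilon)$, $P|\phi|=O(\epsilon\ell)$ and $P|\phi|^2=O(\epsilon)$. Since $R(\theta)=0$ and $f$ is Lipschitz, it also gives
$$P\phi=\int_0^{\tilde y}\{2f(s)e_1-G(\theta+se_1)e_1\}\,ds=O(\epsilon\ell|\tilde y|).\tag{3.7}$$
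Thus $\bar U$ has conditional mean $O_p(\epsilon\ell n^{-1/2}+n^{-1})=o_p(\delta)$ and conditional variance $O_p(\delta^2)$.

Define
$$\eta_n=\delta^{-1}\Omega^{-1/2}\bar U_2,\qquad \zeta_n=(2f_0\sigma)^{-1}\Omega^{-1/2}\nu_{21}.$$
By Proposition 3.2, the conditional covariance matrix of $(\eta_n,\zeta_n)$ tends to $\mathrm{diag}(I,\Lambda)$. The products of means contribute only $O(\epsilon\ell^2)$ to it. The sums of the third absolute moments of the summands are $O(N^{-1/2})$ and $O\{m_3/(n^2\sigma^3)\}$, and both tend to zero. Since $\xi_n$ is $\mathcal F$-measurable, Lyapunov's theorem shows that $(\xi_n,\eta_n,\zeta_n)$ converges in law to the triple $(\xi,\eta,\zeta)$ of Theorem 2.2. Finally, Proposition 3.3(b) yields
$$x_n:=n^{1/2}\Delta^{-1}(\hat\theta-\theta)=(\xi_n,\eta_n)+o_p(1).\tag{3.8}$$

### 3.2 *The estimates of $A$ and $B$*

We first show that no observation is too close to $\hat\theta$:
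$$r\big/\min_i|X_i-\hat\theta|=O_p(1).\tag{3.9}$$
For $i$ other than the middle index, put $t_i=t+D^{-1}\{\bar U-n^{-1}U(X_i-t)\}$. Given $\mathcal F$, this point is independent of $X_i$. By (3.1), for $\kappa\le1$ the conditional probability that $|X_i-t_i|\le\kappa r$ for some $i$ is at most $CN(\kappa u)^q\le C\kappa^2$. Moreover $\max_i|t_i-\hat\theta|=o_p(r)$ by Proposition 3.3(b). The $Z$-component of the middle observation has the bounded conditional density $p(\tilde y,\cdot)/f(\tilde y)$. So, for each $K$, that observation is within $Kr$ of $t$ with probability tending to zero. Since $\hat\theta-t=O_p(r)$, (3.9) follows.

Now fix $K$ and consider the matrices $\hat H=n^{-1}\sum Q(X_i-t')$, where $|t'-\hat\theta|\le K/n$ and the sum omits at most one index. By (3.9), each term $n^{-1}Q(X_i-t')$ is uniformly $O_p\{(nr)^{-1}\}=o_p(\sigma)$. Only $O_p(1)$ terms change when $Q$ is replaced by $Q^r$. Proposition 3.3(a) and (3.2) therefore give, uniformly over these matrices and their averages,
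$$\hat H_{11}=2f_0+o_p(1),\qquad \hat H_{22}=\ell\{2f_0I+o_p(1)\},\qquad \hat H_{21}=\nu_{21}+o_p(\sigma)+O_p(\epsilon\ell).\tag{3.10}$$
For any matrix $M$ write $M^\#=\Psi^{-1}M\Delta$. Then (3.10) implies
$$\hat H^\#=\begin{pmatrix}1&0\\ \tau_n\{\zeta_n+o_p(1)\}&I\end{pmatrix}+o_p(1).\tag{3.11}$$
This applies in particular to the plug-in matrix $\hat A$. By contrast, (3.2) shows that $A^\#\to I$.

Next, we claim that
$$\Psi^{-1}B\Psi^{-1}\to I,\qquad \Psi^{-1}\hat B\Psi^{-1}=I+o_p(1).\tag{3.12}$$
The first assertion follows from (3.3), Proposition 3.2 and $U_1^2=1-|U_2|^2$. For the second, begin with the average of $UU^T$ at the points $X_i-t$. Its lower diagonal block has conditional mean $\epsilon\{\Omega+o_p(1)\}$ and conditional variance $O_p(\epsilon/n)=o_p(\epsilon^2)$. The other blocks are handled by (3.3) and Markov's inequality. The middle observation contributes only $O(n^{-1})=o(\epsilon)$. To move from $t$ to $\hat\theta$, use
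$$|U(x-k)-U(x)|\le2\min(1,|k|/|x|).$$
It shows that the mean square change in the $U(X_i-t)$ is $O_p(r^2m_2+n^{-1})=o_p(\epsilon)$. The Cauchy-Schwarz inequality gives (3.12) for the plug-in estimate.

For the split sample estimate, condition instead on the observations indexed by $S_n$. The point $\theta^*$ is central in probability, by (3.8) applied to those observations. Use Proposition 3.3(a) at $\theta^*$, with $P_i=P$ and $c_i=n/(n-k_n)$ for $i\notin S_n$. By (3.5), $\hat A=H(\theta^*)+o_p(\sigma)$. Hence $\hat A$ satisfies (3.10) and (3.11), with $\zeta_n$ now defined from the new $\nu$. The moment calculation above gives (3.12).

As in Section 3.1, this $\zeta_n$ is conditionally asymptotically $N(0,\Lambda/(1-\lambda))$. Its conditional covariance with $n^{-1/2}\sum_{i\notin S_n}\mathrm{sgn}\,Y_i$ is $O_p(\ell\epsilon^{1/2})$. By (3.6) and the joint form of Lyapunov's theorem, $\xi_n$ and $\zeta_n$ are again asymptotically independent.

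We can now finish the proof of Theorem 2.1. The identity
$$\Delta^{-1}\hat V\Delta^{-1}=(\hat A^\#)^{-1}(\Psi^{-1}\hat B\Psi^{-1})\{(\hat A^\#)^{-1}\}^T\tag{3.13}$$
also holds without the hats, so $\Delta^{-1}V\Delta^{-1}\to I$. Asymptotic normality is (3.8). The relative consistency of $\hat A$ and $\hat B$ follows from (3.2), (3.10) and (3.12). Finally, $\hat V=MM^T$ with
$$M=(\hat A^{-1}D)\,\Delta\,(\Psi^{-1}\hat B\Psi^{-1})^{1/2}.$$
The outer factors tend to $I$ in probability. Each singular value of $M$ is therefore $1+o_p(1)$ times the corresponding one of $\Delta$. The same holds without the hats, and the theorem follows. □

### 3.3 *Proof of Theorem 2.2*

Passing to subsequences, we may suppose that $\tau_n\to\tau\in[0,\infty]$. For finite $\tau$ put
$$\Theta_n=\begin{pmatrix}1&0\\ \tau\zeta_n&I\end{pmatrix}.$$
For the split sample and plug-in estimates, (3.8) and (3.11)–(3.13) then give
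$$\Delta^{-1}\hat V\Delta^{-1}=(\Theta_n^T\Theta_n)^{-1}+o_p(1),\qquad W(\hat V)=\xi_n^2+|\eta_n+\tau\xi_n\zeta_n|^2+o_p(1).\tag{3.14}$$
If $\tau=\infty$, they give
$$W(\hat V)=\{1+o_p(1)\}|\hat A^\#x_n|^2=\tau_n^2\{\xi_n^2|\zeta_n|^2+o_p(1)\},$$
which tends to infinity in probability.

Consider the jackknife, and put $\hat U_i=U(X_i-\hat\theta)$. The following statements hold for all $i$ with probability tending to one. By (3.9), $\sum_j\hat U_j=0$. So the function $t'\mapsto n^{-1}\sum_{j\ne i}|X_j-t'|$ has gradient $\hat U_i/n$ at $\hat\theta$. By (3.9) and (3.10), it is smooth, with Hessian at least $f_0I$, on the ball of radius $2/(f_0n)$ about $\hat\theta$. Hence $\hat\theta_{(i)}$ lies in this ball. The vectors $\gamma_i=n\Delta^{-1}(\hat\theta-\hat\theta_{(i)})$ thus satisfy
$$\hat H_i^\#\gamma_i=\Psi^{-1}\hat U_i,\qquad |\gamma_{i,1}|\le4,\tag{3.15}$$
where the averaged Hessians $\hat H_i$ obey (3.11) uniformly in $i$. Also
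$$\Delta^{-1}\hat V\Delta^{-1}=(n-1)n^{-2}\sum(\gamma_i-\bar\gamma)(\gamma_i-\bar\gamma)^T .$$
The vectors $\Psi^{-1}\hat U_i$ have sample mean zero, and their second moment matrix is $I+o_p(1)$ by (3.12). For finite $\tau$ this gives (3.14).

If $\tau=\infty$, put $c=(|\zeta_n|^2,\ \zeta_n/\tau_n)\in R^d$. The second block of (3.15) shows that, uniformly in $i$,
$$|\gamma_{i,2}+\tau_n\zeta_n\gamma_{i,1}|\le o_p(\tau_n)+O_p(1)|\Psi^{-1}\hat U_i| .$$
Therefore $n^{-1}\sum(c^T\gamma_i)^2=o_p(1)$, while $c^Tx_n=|\zeta_n|^2\xi_n+o_p(1)$. By the Cauchy-Schwarz inequality,
$$W(\hat V)\ge\frac{(c^Tx_n)^2}{n^{-1}\sum(c^T\gamma_i)^2}\to\infty\quad\text{in probability.}$$
This completes the proof of (ii) and (iii).

If $\tau=0$, (3.14) gives relative consistency. Relative consistency gives the $\chi^2_d$ limit by Theorem 2.1. It remains to exclude that limit when $0<\tau<\infty$. For all three estimates,
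$$\tau|\xi_n||\zeta_n|\le W(\hat V)^{1/2}+|\eta_n|+o_p(1),$$
and $\xi_n,\zeta_n$ have independent nondegenerate normal limits $\xi,\zeta$. A $\chi^2_d$ limit would therefore imply $\Pr(\tau|\xi||\zeta|>2s)\le Ce^{-s^2/3}$. But this probability is at least $e^{-Cs}$ for large $s$. This proves (i). □

### 3.4 *Proof of Theorem 2.3*

We use the device of two independent resamples, which goes back to Hoeffding (1952). Let $M_i^1$ and $M_i^2$ be the numbers of times $X_i$ occurs in them, and put $M_i^0=1$. For $j=0,1,2$, let $\hat\theta^j$ be an $L_1$ median of sample $j$, and let $\tilde y_j$ be the $\lceil n/2\rceil$-th smallest first coordinate in that sample. The bootstrap is consistent for the univariate median when the density is continuous and positive there (Bickel and Freedman (1981)). Hence
$$2f_0n^{1/2}(\tilde y_0,\ \tilde y_1-\tilde y_0,\ \tilde y_2-\tilde y_0)\to N_3(0,I)\quad\text{in law.}\tag{3.16}$$
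With probability tending to one, the $\tilde y_j$ cut the line into four open intervals. The two bounded ones have lengths of exact order $n^{-1/2}$ in probability.

The three observations at the cuts have weights $O_p(1)$ in every sample. Indeed, an index chosen independently of a resample has expected count one in it. For a resample's own median, generate the resample by drawing the ranks $\lceil nT_k\rceil$, with $T_k$ independent and uniform on $(0,1)$. The count is then at most the number of $T_k$ within $1/n$ of their middle order statistic, which is $O_p(1)$.

Now let $\mathcal F$ be generated by all the $M_i^j$, $\tilde y_j$ and $\mathrm{sgn}(Y_i-\tilde y_j)$. Given $\mathcal F$, the observations not at the cuts are independent, and $P_i$ is $P$ conditioned on the interval containing $Y_i$.

Let $c_i$ be any one of $M_i^j$, $M_i^jM_i^k$ and $(M_i^j)^3$. These weights are independent of the data, and $\sum c_i^2=O_p(n)$. Their mean $\bar c$ is respectively $1$, $\beta_{jk}+o_p(1)$ and $O_p(1)$, where $\beta_{jk}=2$ if $j=k\ge1$ and $\beta_{jk}=1$ otherwise. Put
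$$\alpha(y)=\sum c_i\{1(Y_i\le y)-F(y)\}.$$
Given the weights, $\alpha/(1-F)$ is a martingale with variance $\sum c_i^2F/(1-F)$. By Doob's inequality, on $|y|\le Kn^{-1/2}$ the process $\alpha$ is $O_p(n^{1/2})$ and has oscillation $O_p(n^{1/4})$. Consequently $n^{-1}\sum c_iP_i=wP$, where
$$w=\bar c+O_p(n^{-1/2})\ \text{on the unbounded intervals},\qquad w=\bar c+O_p(n^{-1/4})\ \text{on the bounded ones}.\tag{3.17}$$
Since $\ell\le\log n$, Proposition 3.3 applies to sample $j$ at $t^j=\theta+\tilde y_je_1$.

Define $\phi^j$ and $\bar U^j$ as in Section 3.1, so that $\bar U^j=n^{-1}\sum M_i^j\phi^j(X_i)+O_p(n^{-1})$. Put $\kappa_n=\epsilon n^{1/2}$, which tends to $0$ or to $\infty$. Then
$$\int_{|x_1|\le Kn^{-1/2}}|\phi^j|\,dP=O_p\{\epsilon\log(1+\kappa_n^{-1})\}=o_p(\epsilon^{1/2}n^{-1/4}).\tag{3.18}$$
For $\kappa_n\to\infty$, the first bound holds because $\phi^j$ is bounded. For $\kappa_n\to0$, it follows from $P|\phi^j_1|=O(\epsilon)$ and $\int_{-s}^s\rho^{-1}dy=2\,\mathrm{arsinh}(s/c)$, in the notation of the proof of Proposition 3.1.

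By (3.7), (3.17) and (3.18), the conditional mean of $\bar U^j$ is $o_p(\delta)$ and its conditional variance is $O_p(\delta^2)$. Summing over the four intervals, we also get
$$n^{-1}\sum_i(M_i^j)^2|P_i\phi^j|^2=O_p(\epsilon^2\ell^2)+n^{1/2}o_p(\epsilon n^{-1/2})=o_p(\epsilon).$$
So products of means can be ignored in the conditional covariances of $\eta^j_n=\delta^{-1}\Omega^{-1/2}\bar U^j_2$.

For $j\ne k$, the ratio $|\tilde y_j-\tilde y_k|/\epsilon$ is of exact order $\kappa_n^{-1}$ in probability. By (3.17) and Proposition 3.2, the conditional covariance of $\eta_n^j$ and $\eta_n^k$ tends to $\beta_{jk}I$ if $\kappa_n\to\infty$. It tends to $\beta_{jk}1(j=k)I$ if $\kappa_n\to0$. The sums of third absolute moments are $O_p(N^{-1/2})$. Hence the $\eta_n^j$ are jointly asymptotically normal, independently of the $\tilde y_j$. Proposition 3.3(b) gives
$$n^{1/2}\Delta^{-1}(\hat\theta^j-\theta)=(2f_0n^{1/2}\tilde y_j,\ \eta^j_n)+o_p(1).$$
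Together with (3.16), this shows that the two replicates of the vector in the theorem converge jointly to two independent copies of the stated limit. The replicates are i.i.d. given the data. So, given the data, the conditional expectation of any bounded continuous function of one replicate has the required limiting mean and has variance tending to zero. □

### 3.5 *Proof of Theorem 2.4*

Condition on the observations indexed by $S_n$. In (i), write $v=(\alpha,\epsilon\beta)$, where $(\alpha,\beta)$ has a fixed continuous law. The points $\theta^*+sv$, $|s|\le h$, are uniformly central in probability. The conditional mean of $\hat s$ is the average of $G(\theta^*+sv)v$ over these $s$. By (3.2) it equals $(2f_0\alpha+o_p(1),\ O_p(\epsilon\ell))$. Since $|U_1|\le1$ and (3.3) holds, the conditional variances of $\hat s_1$ and $\epsilon^{-1/2}\hat s_2$ are $O_p\{(nh^2)^{-1}\}=o_p(1)$.

By (3.10), $\hat Av=O_p(1)$. So the last $d-1$ columns of $\tilde A$ differ from those of $\hat A$ by $O_p(\epsilon)$. Since $\tilde Av=\hat s$, the first column of $\tilde A$ is
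$$\hat s/\alpha+O_p(\epsilon\ell)=\big(2f_0+o_p(1),\ o_p(\epsilon^{1/2})\big).$$
Thus $\tilde A^\#\to I$ in probability. Now (i) follows from (3.12), from (3.13) with $\tilde A$ in place of $\hat A$, and from Theorem 2.1.

For (ii), the theorem of Bose and Chaudhuri quoted in Section 1 reduces the problem to bounding $\hat s-\hat Av$. Let $\hat G(t)$ be the average of $Q(X_i-t)$ over $i\notin S_n$. Almost surely none of these observations lies on the segment of integration below, and so
$$\hat s-\hat Av=\frac1{2h}\int_0^h\{\hat G(\theta^*+sv)+\hat G(\theta^*-sv)-2\hat G(\theta^*)\}v\,ds .$$
For $0<m<d$, the function $E|X-t|^{-m}$ is locally bounded in $t$. The inequality of von Bahr and Esseen (1965) states that $E|\sum T_i|^m\le2\sum E|T_i|^m$ for independent centred variables and $1\le m\le2$. Hence $E|\hat G(t)-G(t)|=O(n^{1/m-1})$ locally uniformly, with $m=2$ if $d\ge3$ and with any $m\in(1,2)$ if $d=2$. Since $\theta^*$ and $v$ are $O_p(1)$, we may replace $\hat G$ by $G$ within the asserted error.

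For $0\le\mu\le2$,
$$|Q(x+k)+Q(x-k)-2Q(x)|\le C|k|^\mu\sum_{j=-1}^1|x+jk|^{-1-\mu}.$$
This follows from Taylor's formula if $|x|>2|k|$, and from $|x+jk|\le3|k|$ otherwise. The remaining integral is therefore $O_p(h^\mu)$ whenever also $\mu<d-1$. Take $\mu=3/2$ if $d\ge3$, and $\mu$ close to $1$ if $d=2$. □

## 4. Some concluding remarks

(a) In the plane there is a narrow range, $1\ll n\epsilon^2\ll\log n$, in which the bootstrap distribution is consistent while the split sample, plug-in and jackknife ellipsoids have coverage tending to zero. The logarithm comes from the infinite variance of $Q(X-\theta)$. The same infinite variance separates $d=2$ from $d\ge3$ in Bose and Chaudhuri (1993).

(b) We have not treated bounded $n\epsilon$. In that range $\Pr\{|U_2(X-\theta)|>1/2\}$ is still of order $\epsilon$, so the standardized sum of the $U_2(X_i-\theta)$ violates Lindeberg's condition. The usual justification for a normal approximation with dispersion $V$ is then absent.

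(c) Two limit laws at the thresholds are left undetermined: that of the split sample statistic when $\tau_n$ has a positive finite limit, and that of the bootstrap when $n\epsilon^2$ has one. For the former, Theorem 2.2 shows only that it cannot be $\chi^2_d$.
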